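# Window-Free Network Approximation of Input-Output Maps and Generators of $l_1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sandberg and Xu showed that continuous, causal, time-invariant discrete-time maps with approximately finite memory can be uniformly approximated on a ball of inputs by a window, a bank of prespecified linear filters, and a lattice network. We study this structure with the window removed. For an arbitrary set of filters we give the exact value of the best achievable error. Our main results concern cascades of identical sections with impulse response $h\in l_1$. Under a dyadic square-sum condition on $h$, the window can be removed if and only if the transfer function of $h$ is one-to-one on the closed unit disc. Without that condition the criterion fails, even for nonnegative $h$ arbitrarily close to the unit delay. Thus univalence is not sufficient in the problem of Newman, Schwartz, and Shapiro on generators of $l_1$. More precisely, for positive nondecreasing $\omega$, univalence suffices for all $h\in l_1$ with $\sum n\omega(n)h(n)^2<\infty$ exactly when $\sum 1/(n\omega(n))<\infty$.

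## 1. Introduction

A standard model of a nonlinear system consists of a bank of linear filters followed by a memoryless network. For identification it is convenient to fix the filters in advance and adjust only the network. One then needs to know which choices of filters lose nothing.

Building on [14], Sandberg and Xu [15, Theorem 1] proved that any "basic set" of impulse responses will do, provided that the input first passes through a sliding window. Their examples are each derived from one function, and include the convolution powers of the gamma kernel. The window has a cost. Its length depends on the system and on the tolerance, so the linear part is not entirely prespecified, and the truncated convolution powers are in general no longer the responses of a cascade of identical sections.

Results without a window are known for stable finite-dimensional filters [2], [4], gamma networks [16], and, in continuous time, first-order lags [20]. See also [17] for multidimensional maps and [10] for complexity bounds. The usual method is to apply the Stone–Weierstrass theorem after checking that the filters separate the past inputs. Here we first give, for every set of filters, summable or not, a formula for the least achievable error. It contains the equivalence in [15, Theorem 1], and it shows that the window can be dropped exactly when the summable linear combinations of the filters are dense in $l_1$.

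For a cascade of identical sections, deciding this density is an old problem. One asks whether the polynomials in the transfer function $f$ are dense in the algebra of absolutely convergent power series. This is the generator problem of Newman, Schwartz, and Shapiro [9]. It is necessary that $f$ be univalent (one-to-one) on the closed disc, even for weak\* density [12]. Newman [8] proved sufficiency when $f'$ belongs to the Hardy class $H^1$ (see also [18]). Hedberg [5] and Lisin [7] obtained further sufficient conditions from theorems on weighted mean-square approximation. To our knowledge, it has remained open whether univalence alone is sufficient.

We show that it is not, and we locate the threshold. Univalence suffices under a dyadic square-sum condition (Theorem 2), which holds, for example, whenever $|h|$ has a nonincreasing summable majorant. On the other hand, for each positive nondecreasing $\omega$ with $\sum 1/(n\omega(n))=\infty$, there is a counterexample $h\in l_1$ with $h(n)=O(1/(n\omega(n)))$ (Theorem 3). When a univalent section fails, the only finite-memory maps that its cascades can approximate are memoryless (Theorem 4). The proofs are collected in the Appendix.

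## 2. Approximation of approximately-finite-memory systems without a window

### 2.1. Preliminaries.

We keep the setting of [15]. Let $\mathcal Z_+=\{0,1,\dots\}$ and $\mathbb N=\{1,2,\dots\}$. Let $X$ be the space of real sequences on $\mathcal Z_+$, with the usual subspaces $l_1$ and $l_\infty$. We write $\delta_k$ for the unit impulse at $k$, and $\langle v,x\rangle=\sum_k v(k)x(k)$ when the sum converges absolutely. Fix $r>0$, let $U=\{u\in X:\|u\|_\infty\le r\}$, and let $U_0$ be the set of finitely supported members of $U$. With the topology of coordinatewise convergence, $U$ is a compact metrizable space in which $U_0$ is dense.

The map $T_\beta$ delays a sequence by $\beta$ steps, inserting zeros. The maps $P_\alpha$ and $W_{n,\alpha}$ set a sequence to zero outside $[0,\alpha]$ and $[n-\alpha,n]$, respectively. A map $G:U\to X$ is *causal* if $(Gu)(n)$ depends only on $u(0),\dots,u(n)$, and *time invariant* if $GT_\beta=T_\beta G$ for all $\beta\in\mathcal Z_+$. Let $\mathcal G$ be the class of causal time-invariant maps with the following two properties.

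- *Approximately finite memory:* for each $\epsilon>0$ there is an $\alpha\in\mathbb N$ such that $|(Gu)(n)-(GW_{n,\alpha}u)(n)|<\epsilon$ for all $u$ and $n$.
- *Continuity:* for each $n\in\mathbb N$, $(Gu)(n)$ is a continuous function of $(u(0),\dots,u(n))$.

These are the maps satisfying statement (ii) of [15, Theorem 1].

The *past* of $u$ at time $n$ is $x[u,n]=(u(n),u(n-1),\dots,u(0),0,0,\dots)$. Every element of $U_0$ is a past. We use the following familiar description of $\mathcal G$.

**Lemma 1.** *If $G$ is causal and time invariant, there is a unique $g:U_0\to\mathbb R$ with $(Gu)(n)=g(x[u,n])$ for all $u$ and $n$. One has $G\in\mathcal G$ if and only if $g$ extends continuously to $U$.*

For $G\in\mathcal G$ we denote the extension also by $g$. We say that $G$ has *finite memory* if $g=g\circ P_\alpha$ for some $\alpha$, and is *memoryless* if $g=g\circ P_0$.

Let $K$ be a nonempty subset of $X$. A *$K$-network* is a map of the form

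$$(\tilde Gu)(n)=L[c+A(Hu)(n)],\qquad (Hu)_j(n)=\sum_{l=0}^n h_j(n-l)u(l),\quad j=1,\dots,p. \tag{1}$$

Here $h_1,\dots,h_p\in K$, $c\in\mathbb R^m$, $A$ is a real $m\times p$ matrix, and $L:\mathbb R^m\to\mathbb R$ is a *lattice map*, that is, a fixed finite expression in the coordinates built from $\max$ and $\min$. There is no window in (1). Put

$$E_K(G)=\inf_{\tilde G}\ \sup_{u\in U,\ n\in\mathcal Z_+}|(Gu)(n)-(\tilde Gu)(n)|,$$

where the infimum is over $K$-networks of all sizes.

In [15], $K$ is called *basic* if, for each $\alpha$, the set $P_\alpha K$ spans all sequences supported in $[0,\alpha]$. Let $V(K)=\operatorname{span}(K)\cap l_1$. We call $K$ *$l_1$-basic* if $V(K)$ is dense in $l_1$.

### 2.2. Results concerning arbitrary sets of filters.

**Theorem 1.** *For every nonempty $K\subset X$ and every $G\in\mathcal G$,*

$$E_K(G)=\tfrac12\max\{g(x)-g(y):\ x,y\in U,\ \ \langle v,x-y\rangle=0\text{ for all }v\in V(K)\}. \tag{2}$$

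*The value of $E_K(G)$ is unchanged if $L[c+A\,\cdot\,]$ in* (1) *is allowed to be an arbitrary function from $\mathbb R^p$ to $\mathbb R$.*

If $G$ is convolution with $k\in l_1$, then $g=\langle k,\cdot\rangle$, and (2) together with the Hahn–Banach theorem gives

$$E_K(G)=r\operatorname{dist}_{l_1}(k,V(K)). \tag{3}$$

**Corollary 1.** *One has $E_K(G)=0$ for all $G\in\mathcal G$ if and only if $K$ is $l_1$-basic. If $K$ is $l_1$-basic and $K\subset l_1$, then a causal time-invariant map $G$ satisfies $E_K(G)=0$ if and only if $G\in\mathcal G$.*

The windowed structures of [15] are the $P_\alpha K$-networks. For basic $K$, formula (2) gives

$$E_{P_\alpha K}(G)=\tfrac12\max\{g(x)-g(y):x,y\in U,\ P_\alpha x=P_\alpha y\},$$

which tends to zero as $\alpha\to\infty$. This recovers the approximation asserted in [15, Theorem 1], and its converse follows from Lemma 1 as in Section A.1. For $K\subset l_1$, Theorem 1 and Corollary 1 are in the line of [2], [17], and [19]. Their role here is to reduce our question to one about $l_1$.

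For two of the families in [15], classical harmonic analysis settles that question.

**Example 1.** Let $h\in l_1$ be nonzero, and extend it by zero to the negative integers. The restrictions to $\mathcal Z_+$ of all its left and right translates form an $l_1$-basic set. Thus neither the window nor the nonvanishing Fourier transform in [15, Example 1] is needed.

**Example 2.** For $h\in l_1$, the set $\{T_jh:j\in\mathcal Z_+\}$ of [15, Example 3] is $l_1$-basic if and only if $\sum h(n)z^n$ has no zero with $|z|\le1$.

## 3. Approximation using cascades of identical sections

Let $D$ be the open unit disc. For $h\in l_1$ put

$$f(z)=\sum_{n=0}^\infty h(n)z^n\quad(z\in\overline D),\qquad K(h)=\{\delta_0,\ h,\ h*h,\ h*h*h,\ \dots\}.$$

A $K(h)$-network applies a memoryless map to the signals at the taps of a chain of copies of one section. The stable gamma kernels of [15, Example 4] correspond to $f(z)=\mu z/(1-(1-\mu)z)$ with $0<\mu<2$.

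We call $h$ *univalent* if $f$ is one-to-one on $\overline D$, and a *generator* if $K(h)$ is $l_1$-basic. Every generator is univalent, because two points not separated by $f$ are not separated by any limit of polynomials in $f$. Theorems 2 and 3 below are our main results.

**Theorem 2.** *Let $h\in X$ satisfy*

$$\sum_{k=0}^\infty\Big(\sum_{2^k\le n<2^{k+1}}n\,h(n)^2\Big)^{1/2}<\infty. \tag{4}$$

*Then $h\in l_1$, and the following statements are equivalent.*

(i) *$h$ is univalent.*

(ii) *$h$ is a generator.*

(iii) *The causal time-invariant maps $G$ with $E_{K(h)}(G)=0$ are exactly the members of $\mathcal G$.*

By Cauchy condensation, (4) holds if $|h|$ has a nonincreasing summable majorant. In particular it holds for every stable rational section. It also holds if $f'\in H^1$, by the Hardy–Littlewood theorem [3, Theorem 5.11] that in this case $\int_0^1(1-\tau)^{-1/2}\|f'(\tau\,\cdot)\|_{L_2}\,d\tau<\infty$. So Theorem 2 includes Newman's result.

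The next theorem shows that (4) cannot be weakened to $h\in l_1$.

**Theorem 3.** *Let $\omega:\mathbb N\to(0,\infty)$ be nondecreasing with $\sum_n1/(n\omega(n))=\infty$, and let $a>0$. There is an $h\in l_1$ with the following properties.*

(i) *$h(0)=0$, $h(1)=1$, $\ 0\le h(n)\le1/(n\omega(n))$ for $n\ge2$, and $\sum_{n\ge2}h(n)\le a$.*

(ii) *$\operatorname{Re}f'\ge\frac12$ in $D$. Hence $|f(z_1)-f(z_2)|\ge\frac12|z_1-z_2|$ on $\overline D$, and $h$ is univalent.*

(iii) *$h$ is not a generator. In fact, the unit delay satisfies $E_{K(h)}(T_1)\ge r\min\{1,a/4\}$.*

For this $h$, the $j$th convolution power vanishes before time $j$ and equals $1$ at time $j$. So $K(h)$ is basic, and with a window it serves to approximate every member of $\mathcal G$. Without the window, and with $a=4$, no function of any finite number of taps approximates $u(n-1)$ better, in the worst case, than the constant zero.

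Theorems 2 and 3 together determine which monotone weighted square-sum conditions make univalence sufficient.

**Corollary 2.** *Let $\omega:\mathbb N\to(0,\infty)$ be nondecreasing. The following statements are equivalent.*

(i) *Every univalent $h\in l_1$ with $\sum_{n\ge1}n\omega(n)h(n)^2<\infty$ is a generator.*

(ii) *$\sum_{n\ge1}1/(n\omega(n))<\infty$.*

For example, with $\omega(n)=\log^\gamma(n+1)$ and $\gamma\ge0$, statement (i) holds exactly when $\gamma>1$. The implication (ii) $\Rightarrow$ (i) is a result of the kind obtained in [5] and [7], and we claim no priority for it in the case of regular weights. The converse shows that this line of results can go no further.

Our last theorem describes what happens when a univalent section fails.

**Theorem 4.** *Let $h\in l_1$ be univalent but not a generator, and let $G\in\mathcal G$ have finite memory. Then $E_{K(h)}(G)=0$ if and only if $G$ is memoryless.*

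Both kinds of behavior occur near every univalent section, including the stable gamma kernels.

**Corollary 3.** *In the set of univalent members of $l_1$, with the $l_1$ metric, the generators and the nongenerators are both dense.*

We do not have an intrinsic description of the generators among the univalent $h$ that violate (4).

## Appendix

### A.1. Proofs of Lemma 1, Theorem 1, and Corollary 1.

*Proof of Lemma 1.* If $x[u,n]=x[v,m]$ with $m\ge n$, then $v$ and $T_{m-n}u$ agree on $[0,m]$, so $(Gv)(m)=(Gu)(n)$. Thus $g$ is well defined. The continuity condition says that each $g\circ P_\alpha$ is continuous on $U$. The memory condition says that $g$ is a uniform limit on $U_0$ of functions $g\circ P_\alpha$. Continuous functions that converge uniformly on the dense set $U_0$ converge uniformly on $U$, so the two conditions give a continuous extension. Conversely, a continuous function on $U$ is uniformly continuous, and both conditions follow. □

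*Proof of Theorem 1.* Let $d$ be the right side of (2). The maximum exists because $\langle v,\cdot\rangle$ is continuous on $U$ for $v\in l_1$. Note that $(Hu)_j(n)=\langle h_j,x[u,n]\rangle$.

*Upper bound.* We use the usual inf-convolution construction. Let $\epsilon>0$. At each point of the compact set $Q=\{(x,y)\in U^2:g(x)-g(y)\ge2d+\epsilon\}$, some $v\in V(K)$ has $\langle v,x-y\rangle\ne0$. By scaling and compactness, there are $v_1,\dots,v_q\in V(K)$ such that $\nu(x)=\max_i|\langle v_i,x\rangle|$ satisfies $\nu(x-y)\ge2\max|g|$ on $Q$. (If $Q$ is empty, take $v_1=0$.) Hence

$$g(x)-g(y)\le2d+\epsilon+\nu(x-y),\qquad x,y\in U.$$

Choose finitely many $y_k\in U$ such that each $x\in U$ has some $y_k$ with $|g(x)-g(y_k)|<\epsilon$ and $\nu(x-y_k)<\epsilon$. Then

$$\varphi(x)=\min_k\,[\,d+g(y_k)+\nu(x-y_k)\,]$$

satisfies $g-d-\epsilon\le\varphi\le g+d+2\epsilon$. It is a minimum of maxima of affine functions of the $\langle v_i,x\rangle$, and the $v_i$ are linear combinations of finitely many members of $K$. So $\varphi(x[u,n])$ defines a $K$-network, and $E_K(G)\le d$.

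*Lower bound.* Let $h_1,\dots,h_p\in K$, and put $\Lambda x=(\langle h_j,x\rangle)_{j\le p}$ for finitely supported $x$. Suppose that $\Phi:\mathbb R^p\to\mathbb R$ is any function with $|g-\Phi\circ\Lambda|\le e$ on $U_0$. We show that $d\le e$.

The set $\Gamma=\Lambda U_0$ is convex and symmetric. Its support function at $\xi\in\mathbb R^p$ is $r\|v_\xi\|_1\in[0,\infty]$, where $v_\xi=\sum\xi_jh_j$. Let $(x,y)$ attain the maximum in (2), and let $0<t<1$. The summable $v_\xi$ form a finite-dimensional subspace of $V(K)$. So for all large $N$, every summable $v_\xi$ satisfies $\|v_\xi-P_Nv_\xi\|_1\le\frac t4\|v_\xi\|_1$, and therefore

$$|\xi\cdot\Lambda P_N(x-y)|=|\langle v_\xi-P_Nv_\xi,x-y\rangle|\le\tfrac t2\,r\|v_\xi\|_1 .$$

The inequality between the outer terms is trivial when $v_\xi\notin l_1$. By the separation theorem, $\Lambda P_N(x-y)$ lies in the closure of $\frac t2\Gamma$. Since $\Gamma$ is a neighborhood of $0$ in its linear span, this closure lies in $t\Gamma$. Thus $\Lambda P_N(x-y)=t\Lambda w$ for some $w\in U_0$.

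The points $x'=(1-t)(P_Nx-tw)$ and $y'=(1-t)P_Ny$ belong to $U_0$, and $\Lambda x'=\Lambda y'$. Hence $g(x')-g(y')\le2e$. Letting $t\to0$ and $N\to\infty$, we have $x'\to x$ and $y'\to y$ in $U$, so $d\le e$. □

*Proof of Corollary 1.* If $V(K)$ is dense, only pairs with $x=y$ occur in (2). If it is not dense, (3) is positive for some $k$. Finally, suppose that $K\subset l_1$ and $E_K(G)=0$. Then $g$ is a uniform limit on $U_0$ of functions continuous on $U$, and $G\in\mathcal G$ by Lemma 1. □

### A.2. Comments concerning Examples 1 and 2.

In Example 1, let $s\in l_\infty$ annihilate the restricted translates, and let $J$ be an open arc of the unit circle on which $f(z)=\sum h(n)z^n$ has no zero. By Wiener's division lemma, each smooth function with compact support in $J$ is the product of $f$ and an absolutely convergent Fourier series. So the distribution $\sum_{n\ge0}s(n)e^{-in\theta}$ vanishes on $J$. Its convolution with any smooth function of sufficiently small support is smooth, has one-sided spectrum, and vanishes on an arc, and is therefore zero. Hence $s=0$.

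In Example 2, the closed span is the closed ideal generated by $h$ in the convolution algebra $l_1$. By Wiener's lemma, it is all of $l_1$ exactly when $f$ has no zero in $\overline D$.

### A.3. Proof of Theorem 2.

Let $x_k$ be the $k$th term of (4). By the Schwarz inequality, $\sum_{2^k\le n<2^{k+1}}|h(n)|\le x_k$, so $h\in l_1$. Corollary 1 gives (ii) $\Leftrightarrow$ (iii), and (ii) $\Rightarrow$ (i) was noted in Section 3. It remains to prove (i) $\Rightarrow$ (ii).

The passage to $f'$, and the device of dividing out a function by small powers, come from the theory of weak invertibility [8], [18]. We combine them with an outer multiplier that first reduces the growth of $f'$.

*A.3.1. Reduction to derivatives.* Let $\mathcal W$ be the algebra of complex power series with summable coefficients. Let $Y$ be the Banach space of series $\psi=\sum\psi_lz^l$ with

$$\|\psi\|_Y=\sum_{l\ge0}\frac{|\psi_l|}{l+1}<\infty .$$

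Multiplication by $z$ is a contraction on $Y$, so $\|\varphi\psi\|_Y\le\|\varphi\|_{\mathcal W}\|\psi\|_Y$. For $h\in l_1$, let $M$ be the closure in $Y$ of the functions $P(f)f'$, with $P$ a complex polynomial. Then $M$ is invariant under multiplication by polynomials in $f$.

Since $h$ is real, it is a generator exactly when the complex polynomials in $f$ are dense in $\mathcal W$. Differentiation maps $\{\varphi\in\mathcal W:\varphi(0)=0\}$ isometrically onto $Y$. Therefore *$h$ is a generator if and only if $M=Y$.*

Let $\mu$ be normalized Lebesgue measure on the unit circle, and put $\tau_k=1-2^{-k}$. For $\Psi$ continuous on $D$, let $I_k(\Psi)=(\int|\Psi(\tau_k\zeta)|^2d\mu(\zeta))^{1/2}$. We call $\Psi$ *moderate* if $\sum_{k\ge1}2^{-k/2}I_k(\Psi)<\infty$. Bounded functions are moderate, as is $(1-|z|)^{-\gamma}$ for $\gamma<\frac12$.

Under (4), $f'$ is moderate. Indeed, splitting $f'$ into dyadic blocks and using $\tau_k^{2^i-1}\le2\exp(-2^{i-k})$, we get

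$$\sum_{k\ge1}2^{-k/2}I_k(f')\le\sum_{k\ge1}\sum_{i\ge0}2^{-k/2}\tau_k^{2^i-1}2^{(i+1)/2}x_i\le2\sqrt2\sum_{i\ge0}x_i\sum_{j=-\infty}^\infty2^{j/2}e^{-2^j}<\infty .$$

**Lemma 2.** *Suppose that analytic functions $\psi^{(n)}$ converge locally uniformly in $D$ to $\psi$, and that $|\psi^{(n)}|\le|\Psi|$ with $\Psi$ moderate. Then these functions belong to $Y$, and $\psi^{(n)}\to\psi$ in $Y$.*

*Proof.* On the block $2^{k-1}\le l+1<2^k$ we have $\tau_k^l\ge\frac14$. The Schwarz inequality on each block gives

$$\|\varphi\|_Y\le4\sqrt2\sum_{k\ge1}2^{-k/2}I_k(\varphi)$$

for every analytic $\varphi$. Apply this to $\psi^{(n)}-\psi$ and use dominated convergence. □

**Lemma 3.** *Let $h\in l_1$ be univalent. Every function continuous on $\overline D$ and analytic in $D$ is a uniform limit of polynomials in $f$. If $\psi\in M$ is moderate and $F$ is bounded and analytic in $D$, then $F\psi\in M$.*

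*Proof.* The map $f$ is a homeomorphism of $\overline D$ onto the closure of a Jordan domain. By the Walsh–Mergelyan theorem [13, Theorem 20.5], a function continuous on such a closure and analytic inside is a uniform limit of polynomials. Composition with $f$ gives the first assertion. With Lemma 2 and the invariance of $M$, it follows that $F(\rho z)\psi(z)$ belongs to $M$ for $0<\rho<1$. Let $\rho\to1$ and use Lemma 2 again. □

*A.3.2. An outer multiplier.* Let $f$ be univalent in $D$, and let $B=\log(f'/f'(0))$ with $B(0)=0$. We use two classical estimates. The first [11, Proposition 1.2] is $(1-|z|^2)|B'(z)|\le6$, which implies

$$|B(z)|\le3\log\frac2{1-|z|}. \tag{5}$$

The second is Makarov's inequality [11, Theorem 8.9]: if $B$ is analytic in $D$, $B(0)=0$, and $(1-|z|^2)|B'(z)|\le\beta$, then for $n\in\mathbb N$ and $0<\tau<1$,

$$\int|B(\tau\zeta)|^{2n}d\mu(\zeta)\le n!\,\beta^{2n}\Big(\log\frac1{1-\tau^2}\Big)^n. \tag{6}$$

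For real $w\in L_1(\mu)$ put

$$F_w(z)=\exp\Big(-\int\frac{\zeta+z}{\zeta-z}\,w(\zeta)\,d\mu(\zeta)\Big).$$

If $w\ge0$, then $|F_w|\le1$.

**Lemma 4.** *If $f$ is univalent in $D$, there are a nonnegative $w\in L_1(\mu)$ and a constant $C$ such that $|F_w(z)e^{B(z)}|\le C(1-|z|)^{-1/4}$ in $D$.*

*Proof.* Let $\gamma=\frac14\log2$, and let $S_k=\{\zeta:\operatorname{Re}B(\tau_k\zeta)>\gamma k\}$ for $k\ge1$. By (6) with $n=3$ and Chebyshev's inequality, $\mu(S_k)=O(k^{-3})$. So $w=45\pi\sum_kk\,1_{S_k}$ is integrable.

Given $z=|z|e^{i\theta}\in D$, choose $k\ge1$ with $2^{-k}<1-|z|\le2^{1-k}$, and let $J=\{e^{it}:|t-\theta|\le2^{-k}\}$. For $\zeta\in J$, the points $z$ and $\tau_k\zeta$ are joined by a path of length at most $2^{1-k}$ in the closed disc of radius $\tau_k$, where $|B'|\le6\cdot2^k$. Hence $|B(z)-B(\tau_k\zeta)|\le12$.

If $\operatorname{Re}B(z)\le\gamma k+12$, then $|F_w(z)e^{B(z)}|\le e^{12}2^{k/4}$, which is the required bound. Otherwise $J\subset S_k$. On $J$ we have $|\zeta-z|\le3\cdot2^{-k}$, so the Poisson kernel at $z$ is at least $2^k/9$ there. Since $\mu(J)=2^{-k}/\pi$, we obtain $\log|F_w(z)|\le-5k$. By (5), $\operatorname{Re}B(z)\le3(k+1)\log2\le5k$. So in this case $|F_w(z)e^{B(z)}|\le1$. □

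*A.3.3. Completion of the proof.* Assume (4) and (i), and take $w$ from Lemma 4. Put

$$\varphi_j=F_w\,e^{(1-j/24)B},\qquad j=0,1,\dots,24 .$$

Since $|\varphi_j|=|F_w|^{j/24}|\varphi_0|^{1-j/24}$, there is a $C_1$ with $|\varphi_j(z)|\le C_1(1-|z|)^{-1/4}$ for all $j$. The function $f'$ belongs to $M$ and is moderate, so $\varphi_0=F_wf'/f'(0)\in M$ by Lemma 3.

Suppose that $\varphi_j\in M$ with $j<24$. By Lemma 3, $\varphi_j(z)e^{-B(\rho z)/24}$ belongs to $M$ for $0<\rho<1$. By (5), its modulus is at most $2C_1(1-|z|)^{-3/8}$, which is moderate. Letting $\rho\to1$, Lemma 2 gives $\varphi_{j+1}\in M$. Hence $F_w=\varphi_{24}\in M$.

Let $w_N=\min(w,N)$. The function $F_{-w_N}$ is bounded, so $F_{w-w_N}=F_{-w_N}F_w\in M$. These functions are bounded by $1$ and tend locally uniformly to $1$ as $N\to\infty$. Thus $1\in M$. By Lemma 3, $M$ contains all polynomials, and so $M=Y$. □

### A.4. Proof of Theorem 3.

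We construct $f'$ together with a bounded functional on $Y$ that annihilates every $z^kf'$. Testing a derivative against a sequence of order $1/n$ is an idea used by Katznelson and Rudin [6] for separating subalgebras of Fourier algebras. Constructions on widely separated scales produce invertible noncyclic functions in Bergman spaces [1]. The argument below uses no result from those papers.

*A.4.1. The building block.*

**Lemma 5.** *Let $\omega$ be as in Theorem 3, and let $N\in\mathbb N$, $S>0$, and $\eta>0$. There is a finitely supported $\kappa:\mathbb N\to[0,\infty)$ such that*

$$\sum_{j\ge1}\frac{\kappa(j)}{j+1}=S,\qquad\kappa(j)\le\frac1{\omega(jN+1)},\qquad\operatorname{Re}\sum_{j\ge1}\kappa(j)\zeta^j\ge-\eta\quad(|\zeta|\le1).$$

*Proof.* The sequence $v(j)=1/\omega(jN+1)$ is nonincreasing, and

$$\frac{v(j)}j\ge\sum_{jN<l\le(j+1)N}\frac1{l\omega(l)}.$$

So $\sum v(j)/j$ diverges, and by monotonicity so does $\sum v(2j)/(j+1)$.

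For $J\ge2$, put $d_k=v(k)-v(k+1)$ for $1\le k<J$, and $d_J=v(J)$. Define

$$\kappa_J(j)=\sum_{k=j}^Jd_k\Big(1-\frac j{k+1}\Big),$$

with $\kappa_J(j)=0$ for $j>J$. Then $0\le\kappa_J(j)\le v(j)$, and $\kappa_J(j)\ge v(2j)/2$ when $2j\le J$. Hence $S_J:=\sum_j\kappa_J(j)/(j+1)\to\infty$.

Positivity of the Fejér kernel gives $\operatorname{Re}\sum_{j=1}^k(1-\frac j{k+1})\zeta^j\ge-\frac12$ for $|\zeta|\le1$. Since $\sum d_k=v(1)$, we have $\operatorname{Re}\sum_j\kappa_J(j)\zeta^j\ge-v(1)/2$. Take $\kappa=(S/S_J)\kappa_J$ with $J$ large. □

*A.4.2. The induction.* For $\sigma,b\in X$ write

$$(\sigma\star b)(k)=\sum_{l\ge0}b(l)\sigma(k+l),\qquad k\in\mathcal Z_+,$$

when the sums converge absolutely. Put $\lambda_m=(4/a)(4/3)^{m-1}$ for $m\ge1$. Starting from $b_0=\sigma_0=\delta_0$, we construct finitely supported sequences $b_m$ and $\sigma_m$ with

$$\|\sigma_m\star b_m\|_\infty\le(3/4)^m. \tag{7}$$

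This holds for $m=0$. Suppose that it holds for $m-1$, and put $R=\sigma_{m-1}\star b_{m-1}$. Choose $N$ so large that $b_{m-1}$ and $\sigma_{m-1}$ vanish on $[N,\infty)$ and

$$\lambda_m\|b_{m-1}\|_1\le N/2. \tag{8}$$

Then $R$ also vanishes on $[N,\infty)$. Take $\kappa$ from Lemma 5 with $S=N/(2\lambda_m)$ and $\eta=2^{-m-1}$, and let its support lie in $[1,J]$. Put

$$w(j)=\frac{\lambda_m}{(j+1)N}\quad(1\le j\le J),\qquad w(j)=0\quad(j>J).$$

Define $\tilde b$ and $\tilde\sigma$ by

$$\tilde b(jN)=\kappa(j),\qquad\tilde\sigma(i+jN)=-R(i)w(j),\qquad j\ge1,\quad0\le i<N,$$

with all other values zero. Set $b_m=b_{m-1}+\tilde b$ and $\sigma_m=\sigma_{m-1}+\tilde\sigma$. The new terms are supported in $[N,\infty)$, so they do not overlap the old ones.

Since $i+jN+1\le(j+1)N\le2(jN+1)$, we have

$$(l+1)|\tilde\sigma(l)|\le\lambda_m\|R\|_\infty\le\frac4a,\qquad\sum_l\frac{\tilde b(l)}{l+1}\le\frac{2S}N=\frac1{\lambda_m}. \tag{9}$$

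Lemma 5 also gives

$$0\le\tilde b(l)\le\frac1{\omega(l+1)},\qquad\operatorname{Re}\sum_l\tilde b(l)z^l\ge-2^{-m-1}\quad(z\in\overline D). \tag{10}$$

To verify (7), expand

$$\sigma_m\star b_m=(R+\tilde\sigma\star\tilde b)+\tilde\sigma\star b_{m-1}+\sigma_{m-1}\star\tilde b .$$

The last term is zero, because $\tilde b$ is supported in $[N,\infty)$ and $\sigma_{m-1}$ vanishes there. By (8), the middle term has sup norm at most

$$\frac{\lambda_m}{2N}\|R\|_\infty\|b_{m-1}\|_1\le\tfrac14\|R\|_\infty .$$

For the first term, with $0\le i<N$ and $t\in\mathcal Z_+$, we have

$$(\tilde\sigma\star\tilde b)(i+tN)=-R(i)\beta(t),\qquad\text{where }\ \beta(t)=\sum_{j\ge1}\kappa(j)w(t+j).$$

Here $\beta(0)=\lambda_mS/N=\frac12$, and $0\le\beta(t)\le\frac12$ because $w$ is nonincreasing. So $R+\tilde\sigma\star\tilde b$ equals $R(i)/2$ at $i$, and equals $-R(i)\beta(t)$ at $i+tN$ for $t\ge1$. Its sup norm is at most $\frac12\|R\|_\infty$. This proves (7).

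*A.4.3. The limit.* Let $b$ and $\sigma$ be the pointwise limits of $b_m$ and $\sigma_m$. They exist because the successive increments have disjoint supports. Define

$$h(0)=s(0)=0,\qquad h(l+1)=\frac{b(l)}{l+1},\qquad s(l+1)=(l+1)\sigma(l),\qquad l\in\mathcal Z_+.$$

Since $\sum_m1/\lambda_m=a$, statement (i) follows from (9) and (10). Also $f'(z)=\sum b(l)z^l$, so (10) gives $\operatorname{Re}f'\ge1-\sum_{m\ge1}2^{-m-1}=\frac12$ in $D$. Integration along the segment from $z_1$ to $z_2$, and continuity up to the boundary, give the rest of (ii).

By (9), $\|s\|_\infty\le C:=\max\{1,4/a\}$. Thus

$$|b(l)\sigma(k+l)|\le C\,h(l+1),\qquad k,l\in\mathcal Z_+, \tag{11}$$

and the same bound holds for $b_m$ and $\sigma_m$. By (7) and dominated convergence, $\sigma\star b=0$.

If $v\in l_1$ has transfer function $\varphi$, then $\langle v,s\rangle=\sum_l(\varphi')_l\,\sigma(l)$. Let $h^{*q}$ be the $q$th convolution power, with $h^{*0}=\delta_0$. Since $(f^{q+1})'=(q+1)f^qf'$, we obtain

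$$\langle h^{*(q+1)},s\rangle=(q+1)\sum_{k\ge0}h^{*q}(k)\sum_{l\ge0}b(l)\sigma(k+l)=0,\qquad q\in\mathcal Z_+ ,$$

where (11) justifies the rearrangement. Also $\langle\delta_0,s\rangle=0$. So $s$ annihilates $K(h)$, whereas $\langle\delta_1,s\rangle=\sigma(0)=1$. The distance from $\delta_1$ to the span of $K(h)$ is therefore at least $1/C=\min\{1,a/4\}$. Now (3) gives (iii). □

### A.5. Proof of Corollary 2.

Assume (ii). By condensation, $\sum_k1/\omega(2^k)<\infty$. With $x_k$ the terms of (4),

$$\Big(\sum_kx_k\Big)^2\le\sum_k\frac1{\omega(2^k)}\sum_k\omega(2^k)x_k^2\le\sum_k\frac1{\omega(2^k)}\sum_{n\ge1}n\omega(n)h(n)^2 .$$

So Theorem 2 gives (i). If (ii) fails, the univalent nongenerator of Theorem 3 satisfies $\sum_{n\ge2}n\omega(n)h(n)^2\le\sum_{n\ge2}h(n)<\infty$, and (i) fails. □

### A.6. Proof of Theorem 4.

We first show that every finitely supported $v$ in the closed span of $K(h)$ is a multiple of $\delta_0$. Suppose otherwise. Then the derivative of the transfer function of such a $v$ is a nonzero polynomial $\psi\in M$. By Lemma 3, which does not require (4), $z^k\psi\in M$ for all $k\in\mathcal Z_+$.

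Consider a bounded functional on $Y$ that annihilates $M$. It has the form $\varphi\mapsto\sum\varphi_l\sigma(l)$ with $\sigma(l)=O(1/(l+1))$, and $\sum_l\psi_l\sigma(k+l)=0$ for all $k$. This recurrence shows that $\sum\sigma(l)z^l$ is rational. Since $\sigma(l)\to0$, that function is $o(1/(1-|z|))$ as $|z|\to1$, and so it has no pole in $\overline D$. Therefore $\sigma$ decays geometrically, and the functional is continuous with respect to locally uniform convergence in $D$.

For $0<\rho<1$, Lemma 3 shows that $z^l/f'(\rho z)$ is a uniform limit of polynomials in $f$. Multiplying by $f'$ and letting $\rho\to1$, we see that $z^l$ is a locally uniform limit of functions $P(f)f'$. Thus $\sigma(l)=0$ for all $l$. By the Hahn–Banach theorem $M=Y$, contrary to the assumption that $h$ is not a generator.

Now let $g=g\circ P_\alpha$ and $E_{K(h)}(G)=0$. Let $Z$ be the annihilator of $K(h)$ in $l_\infty$. A sequence supported in $[0,\alpha]$ and orthogonal to $P_\alpha Z$ lies in the closed span of $K(h)$, and so is a multiple of $\delta_0$. Hence $P_\alpha Z$ consists of all sequences supported in $[1,\alpha]$.

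Take $x,y\in P_\alpha U$ with $x(0)=y(0)$. Choose $s\in Z$ with $P_\alpha s=y-x$, and $N\in\mathbb N$ with $\|s\|_\infty\le Nr$. Put $x^{(i)}=x+(i/N)(y-x)$. For $0\le i<N$, the sequence $x^{(i)}+s/N$ belongs to $U$ and its truncation is $x^{(i+1)}$. By (2),

$$g(x^{(i)})=g(x^{(i)}+s/N)=g(x^{(i+1)}).$$

Thus $g(x)=g(y)$, and $G$ is memoryless. The converse follows from (2), because $\delta_0\in K(h)$. □

### A.7. Proof of Corollary 3.

Let $h$ be univalent. For $0<\rho<1$, the coefficient sequence of $f(\rho z)$ is a generator by Theorem 2, and it tends to $h$ in $l_1$ as $\rho\to1$.

Fix $\rho$, and let $f_a$ be the transfer function given by Theorem 3 with $\omega=1$, where $\rho(1+a)<1$. Then

$$f(\rho f_a)=\sum_nh(n)\rho^nf_a^n$$

has real coefficients, is one-to-one on $\overline D$, and lies in the proper closed subalgebra of $\mathcal W$ generated by $1$ and $f_a$. Its coefficient sequence is therefore a univalent nongenerator. Its distance in $\mathcal W$ from $f(\rho z)$ is at most $\sum_n|h(n)|\rho^n((1+a)^n-1)$, which tends to zero with $a$. □
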